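\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\MS}{\textsc{MinSIRE}}
\newcommand{\gate}[1]{\textsf{#1}}

\begin{document}
\mainmatter
\title{Discovering Minimal Regular Expressions with Interleaving from Few Examples: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimal Expressions with Interleaving from Few Examples}
\institute{}
\maketitle

\begin{abstract}
A SIRE is an interleaving of ordered factors in which no symbol is used twice. Such expressions serve as schemas for unordered XML. Peng and Chen showed that finding a minimal SIRE for a set of example strings is NP-hard, when neither the number of examples nor the number of factors is bounded. We prove that two example strings already make the problem NP-hard, and we determine its complexity for every fixed number $k$ of strings and every fixed number $c$ of factors. Deciding whether $c$ factors suffice is NP-complete if $k\ge2$ and $c\ge4$, if $k\ge3$ and $c\ge3$, or if $k\ge5$ and $c\ge2$. In all other cases we give a polynomial-time algorithm. In particular, a schema with one interleaving operator can be found in polynomial time from four examples, but not from five unless P${}={}$NP.
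\end{abstract}

\section{Introduction}
In data-centric XML, the children of an element are often written by several independent sources. Take the record of a purchase. The billing system writes $\mathit{invoice}$ and then $\mathit{pay}$, the warehouse writes $\mathit{pack}$ and then $\mathit{ship}$, and neither waits for the other. The natural schema is $(\mathit{invoice}\ \mathit{pay})\,\&\,(\mathit{pack}\ \mathit{ship})$, an interleaving of two ordered factors. A schema with four factors of one symbol each accepts the same documents, but says nothing about order. A learner should therefore explain its examples with as few factors as it can.

Schema inference from positive examples works with restricted classes of expressions, because the full class cannot be identified in the limit~\cite{gold}. Bex et al.~\cite{bex} and Freydenberger and K\"otzing~\cite{fk} gave efficient learners for ordered classes, and Ciucanu and Staworko~\cite{cs} for unordered ones. Peng and Chen~\cite{pc} introduced SIREs, which combine order with interleaving. They showed that finding a minimal SIRE is NP-hard by treating the edges of an arbitrary graph as pairs of symbols seen in both orders. Their algorithms, and later ones for larger classes~\cite{dlc}, are approximate or heuristic.

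Minimizing the number of factors amounts to computing the dichromatic number~\cite{nl} of a digraph, and every digraph arises if we spend one example on each arc. Several stronger lower bounds follow from this. Deciding whether two factors suffice is NP-complete by a theorem of Bokal et al.~\cite{bokal}, which holds even for tournaments~\cite{chz} and for almost acyclic digraphs~\cite{hlm}. Approximation within $n^{1-\epsilon}$ on $n$ symbols is NP-hard~\cite{zuck}, and Chalermsook et al.~\cite{cgknt} extended this to tournaments under randomized reductions. All these reductions use an unbounded number of examples. Gurski, Rehs and Rethmann~\cite{grr} studied the digraphs defined by a bounded number of strings, and showed that their directed path-width, which is NP-hard in general, can be computed in polynomial time. One might hope for the same here. To our knowledge, no hardness result for SIREs was known for any fixed number of examples.

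We settle the question for every fixed number of examples and factors, as shown in Table~\ref{tab:main}. Our contributions are the following.
\begin{enumerate}[-]
\item We prove NP-completeness for two strings and four factors, for three strings and three factors, and for five strings and two factors.
\item We show that none of these numbers can be lowered unless P${}={}$NP. We give polynomial-time algorithms for two strings and three factors, and for four strings and two factors.
\item We separate two notions of minimality that are identified in~\cite{pc}. Hardness concerns the number of factors. A SIRE that is only minimal under language inclusion can always be found in polynomial time.
\end{enumerate}

\begin{table}[t]
\centering
\tabcolsep 7pt
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k\ge5$\\\hline
$c=1$ & P & P & P & P & P\\
$c=2$ & P & P & P & \textbf{P} & \textbf{NPC}\\
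$c=3$ & P & \textbf{P} & \textbf{NPC} & NPC & NPC\\
$c\ge4$ & P & \textbf{NPC} & NPC & NPC & NPC\\\hline
\end{tabular}
\medskip
\caption{Complexity of deciding whether $k$ strings are accepted by a SIRE with at most $c$ factors. The five bold entries are the main cases.}
\label{tab:main}
\end{table}

The column $k=2$ resembles the situation for circle graphs, where 4-coloring is NP-complete~\cite{unger} and 3-coloring was recently shown to be quasi-polynomial~\cite{agls} and then polynomial~\cite{circle}. Two strings define a different class of graphs, and we do not use these theorems.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:des} compares the two notions of minimality. Section~\ref{sec:min} states the dichotomy, proves the lower bounds and then presents the algorithms. Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
The language of $E_1\&E_2$ consists of all interleavings of a string of $L(E_1)$ with a string of $L(E_2)$.

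\begin{definition}[\cite{pc}]
A \emph{factor} is a concatenation of terms $a$, $a^?$, $a^+$ or $a^*$, where $a$ is a symbol. A \emph{SIRE} is an expression $s_1\&\cdots\&s_l$ in which every $s_i$ is a factor and no symbol occurs twice.
\end{definition}

A string over the symbols of a SIRE is accepted exactly when its projection to the symbols of each factor is accepted by that factor.

Let $W=\{w_1,\dots,w_k\}$ be a nonempty sample and $\Sigma$ the set of symbols occurring in it. For $a\ne b$ we write $a\to_i b$ if some occurrence of $a$ precedes some occurrence of $b$ in $w_i$, and we call $i$ a \emph{label} of the arc $a\to b$. These arcs form the digraph $D(W)$ on $\Sigma$, called the sequence digraph in~\cite{grr}. Two symbols \emph{conflict} if $a\to b$ and $b\to a$. They \emph{overlap} in $w_i$ if $a\to_i b$ and $b\to_i a$, that is, if the intervals from their first to their last occurrences in $w_i$ intersect. Paths and cycles are directed, and cycles of length two are allowed. A coloring of $\Sigma$ is \emph{valid} if $D(W)$ has no monochromatic cycle.

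\begin{proposition}
\label{pro:color}
$W$ is accepted by a SIRE with at most $c$ factors if and only if it has a valid coloring with at most $c$ colors.
\end{proposition}
\begin{proof}
If a SIRE accepts $W$, every arc between two symbols of one factor points forward in that factor. Coloring by factors is therefore valid. Conversely, sort each class of a valid coloring topologically, put a star on every symbol, and join the classes by $\&$.
\qed
\end{proof}

\begin{proposition}
\label{pro:short}
Consider a shortest cycle in an induced subdigraph of $D(W)$. If its length is at least three, then no two of its arcs have a common label. Hence its length is at most $\max(2,k)$.
\end{proposition}
\begin{proof}
The cycle has no chord and contains no conflicting pair. Two arcs with label $i$ would give three vertices that occur in $w_i$. The first of them in $w_i$ has arcs to both others, and one of these arcs is a chord.
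\qed
\end{proof}

For $k\le2$, a coloring is thus valid as soon as conflicting symbols have different colors.

A \emph{cut} $p=(p_1,\dots,p_k)$ splits each $w_i$ after its first $p_i$ positions. Occurrences before the cut are \emph{early} and the others are \emph{late}. A symbol is \emph{past} if all its occurrences are early, \emph{future} if all are late, and \emph{crossing} otherwise. We denote these three sets by $P(p)$, $F(p)$ and $C(p)$. No arc leads from $F(p)$ to $P(p)$. At the \emph{initial} cut every symbol is future, and at the \emph{final} cut every symbol is past.

\section{Descriptivity}
\label{sec:des}
A SIRE $S$ accepting $W$ is \emph{descriptive}~\cite{fk} if no SIRE $S'$ satisfies $W\subseteq L(S')\subsetneq L(S)$. Minimality is first defined in~\cite{pc} in this way. Proposition~3 of that paper, whose proof is omitted, equates it with having the fewest factors and having factors as large as possible. The hardness argument in~\cite{pc} uses this second description. The two notions differ, and the first is easy.

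\begin{proposition}
\label{pro:des}
A descriptive SIRE for $W$ can be computed in polynomial time. It need not have the fewest factors.
\end{proposition}
\begin{proof}
Give each symbol the most restrictive of the forms $a,a^?,a^+,a^*$ that allows its numbers of occurrences in the examples. Start with one factor per symbol. As long as possible, merge two factors into one so that the order inside each is kept and $W$ is still accepted. Whether two factors can be merged is an acyclicity test. Let $S$ be the result, and suppose $W\subseteq L(S')\subseteq L(S)$.

Then $S'$ has the same symbols in the same forms. If $a$ precedes $b$ in a factor of $S$, no string of $L(S')$ has $b$ before $a$, so $a$ precedes $b$ in a factor of $S'$. Each factor of $S$ is therefore a subsequence of a factor of $S'$. Two factors of $S$ inside one factor of $S'$ could have been merged. Hence $L(S')=L(S)$.

For $W=\{bacbdc\}$, no two factors of $ad\,\&\,b^+\&\,c^+$ can be merged, so this SIRE is descriptive. But $ac^+\&\,b^+d$ also accepts $W$.
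\qed
\end{proof}

From now on a \emph{minimal} SIRE is one with the fewest factors. Our lower bounds apply to every notion that includes this requirement, and so to the second notion of~\cite{pc}. Our algorithms concern the number of factors only.

\section{Minimal SIREs}
\label{sec:min}
Let $\MS(k,c)$ be the problem of deciding whether a given sample of at most $k$ strings is accepted by a SIRE with at most $c$ factors. The alphabet is part of the input.

\begin{theorem}
\label{thm:main}
Fix $k,c\ge1$. The problem $\MS(k,c)$ is NP-complete if
\[
(k\ge2\text{ and }c\ge4)\quad\text{or}\quad(k\ge3\text{ and }c\ge3)\quad\text{or}\quad(k\ge5\text{ and }c\ge2).
\]
In all other cases it can be decided in polynomial time, and a SIRE with at most $c$ factors can be constructed if one exists.
\end{theorem}
\begin{proof}
Membership in NP follows from Proposition~\ref{pro:color}. Lemmas~\ref{lem:33}, \ref{lem:24} and~\ref{lem:52} give hardness for $(k,c)=(3,3)$, $(2,4)$ and $(5,2)$. Hardness passes to larger $k$ by definition. It passes from $c$ to $c+1$ by putting one new symbol at both ends of every string, since this symbol conflicts with all others.

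The case $c=1$ is an acyclicity test. For $k=1$ we have to color an interval graph, which the greedy algorithm does optimally. The remaining cases follow from Lemmas~\ref{lem:23} and~\ref{lem:42}, after adding empty strings if necessary.
\qed
\end{proof}

\begin{corollary}
Finding a minimal SIRE for two strings is NP-hard. So is approximating the number of factors within a ratio below $5/4$ for two strings, below $4/3$ for three strings, or below $3/2$ for five strings.
\end{corollary}

\subsection{Hardness of Exact Identification}
The three reductions simulate a planar circuit row by row. As in the classical reductions to Post's correspondence problem, one string runs ahead of another, and this carries information from each row to the next.

A \emph{layered circuit} has \emph{rows} $0,\dots,T$, each a list of wires, and \emph{stages} $1,\dots,T$, each a list of gates. Read from left to right, the inputs of the gates of stage $t$ form row $t-1$ and their outputs form row $t$. There are five kinds of gates, written with inputs before the semicolon.
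\begin{center}
\tabcolsep 6pt
\begin{tabular}{|l|l|l|}\hline
gate & weak condition & exact condition\\\hline
$\gate{pass}(x;y)$ & $y\Rightarrow x$ & $y=x$\\
$\gate{copy}(x;y_1,y_2)$ & $y_1\vee y_2\Rightarrow x$ & $y_1=y_2=x$\\
$\gate{or}(x_1,x_2;y)$ & $y\Rightarrow x_1\vee x_2$ & $y=x_1\vee x_2$\\
$\gate{new}(\,;y_1,y_2)$ & $\neg(y_1\wedge y_2)$ & $y_2=\neg y_1$\\
$\gate{test}(x;\,)$ & $x$ & $x$\\\hline
\end{tabular}
\end{center}
We require that even stages contain only \gate{pass} gates, that odd stages contain at most one other gate, and that the first stage and the last three stages are empty.

A \emph{weak} or \emph{exact solution} gives truth values to the wires so that all weak or all exact conditions hold. An exact solution is a weak one. Conversely, given a weak solution, keep the first output of each \gate{new} gate and recompute the other wires exactly. By induction on the rows no true wire becomes false, so we obtain an exact solution. We call the circuit \emph{satisfiable} if it has such solutions.

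\begin{lemma}
\label{lem:circuit}
Satisfiability of layered circuits is NP-hard.
\end{lemma}
\begin{proof}
De Berg and Khosravi~\cite{bk} proved that 3-SAT is NP-complete for formulas given with a crossing-free drawing of the following kind. The variables $v_1,\dots,v_n$ are disjoint segments on a horizontal line. Each clause has only positive or only negative literals. It is a horizontal segment above or below the line, respectively, and is joined to its variables by vertical legs. By repeatedly deleting variables that do not occur with both signs, together with their clauses, we may assume that every literal occurs.

Apply \gate{new} $n$ times, always in the middle of the row, to obtain the row $v_1,\dots,v_n,\neg v_n,\dots,\neg v_1$. Use \gate{copy} to obtain one wire per leg, listing the upper legs from left to right and then the lower legs from right to left. Treat the clauses by increasing distance from the line. A leg that lies between two legs of a clause belongs to a nearer clause. So when a clause is treated, its wires are adjacent. Combine them by \gate{or} and remove the result by \gate{test}. All other wires are carried by \gate{pass} gates, and further stages are inserted to meet our requirements. The exact solutions correspond to the satisfying assignments.
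\qed
\end{proof}

\subsubsection{A common layout.}
For $k=2$ and $k=3$ we build strings $Z_1,\dots,Z_T$, and let $w_i$ be the concatenation, by increasing $t$, of the $Z_t$ with $t\equiv i\pmod k$. The string $Z_t$ consists of a \emph{prefix} followed by one \emph{piece} for each gate of stage $t$. It uses symbols from two \emph{layers} $L_{t-1}$ and $L_t$, and \emph{private} symbols that occur in a single piece. The layers are disjoint. Layer $L_t$ contains two \emph{guards} $\sigma_t,\tau_t$, the symbols that represent the wires of row $t$, and some \emph{auxiliary} symbols.

Each auxiliary symbol of $L_t$ is introduced by one piece of $Z_t$ or $Z_{t+1}$. In that string, find the nearest wire of row $t$ to the left of its last occurrence. We write the symbol once more in the other of the two strings, directly after the piece containing this wire, or directly after the prefix if there is no such wire. Symbols inserted at the same place keep their order. Both constructions will have the following property.
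\begin{quote}
$(\star)$ Two symbols of $L_t$ that do not overlap have the same order in $Z_t$ and in $Z_{t+1}$.
\end{quote}
Overlaps arise only inside a prefix or a piece. A private symbol conflicts only with symbols that it overlaps. By $(\star)$, two symbols whose layers are congruent modulo $k$ also conflict only if they overlap, since for different layers the lower one comes first in each common string.

\begin{lemma}
\label{lem:33}
$\MS(3,3)$ is NP-hard.
\end{lemma}
\begin{proof}
Each wire is represented by one symbol. The prefix of $Z_t$ is
\[
\sigma_{t-1}\,\tau_t\,\sigma_t\,\tau_{t-1}\,\sigma_{t-1}\,\tau_t,
\]
and the pieces are
\[
\begin{array}{lll}
\gate{pass}:\ x\,y\,x,\qquad & \gate{copy}:\ x\,y_1y_2\,x,\qquad & \gate{new}:\ y_1y_2y_1,\\[2pt]
\gate{test}:\ x\,o\,o'o\,x,\qquad & \gate{or}:\ g\,x_1\,z\,g\,y\,h\,z\,x_2\,h.\quad &
\end{array}
\]
Here $g\in L_{t-1}$ and $h,o,o'\in L_t$ are auxiliary, and $z$ is private. The overlapping pairs of the \gate{or} piece are $x_1g$, $gz$, $zy$, $zh$ and $hx_2$. The extra occurrences of auxiliary symbols go into stages with only \gate{pass} gates, so $(\star)$ holds.

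Suppose there is a valid 3-coloring. We use residues modulo 3 as colors. In the prefix, $\sigma_{t-1}$ and $\tau_t$ overlap each other, and both overlap $\sigma_t$ and $\tau_{t-1}$. After renaming the colors, induction shows that $\sigma_t$ has color $t+1$ and $\tau_t$ has color $t+2$. If $s\in L_t$ is not a guard, then $t\le T-3$ and there is a cycle
\[
s\to\sigma_{t+2}\to\tau_{t+1}\to s .
\]
Its first arc comes from $Z_t$ preceding $Z_{t+3}$, its second from $Z_{t+2}$, and its third from $Z_{t+1}$. Both guards on it have color $t$. Hence $L_t$ avoids color $t$.

Call a wire of row $t$ true if it has color $t+1$. In stage $t$ put $(\alpha,\beta,\gamma)=(t,t+1,t+2)$. Inputs are then colored $\alpha$ (true) or $\beta$ (false), and outputs $\beta$ (true) or $\gamma$ (false). The weak conditions of \gate{pass}, \gate{copy} and \gate{new} follow from the overlaps. In a \gate{test} piece, $o$ and $o'$ use $\beta$ and $\gamma$, so $x$ is true. If an \gate{or} gate had false inputs and a true output, then $g,y,h$ would have colors $\alpha,\beta,\gamma$, leaving none for $z$. So we have a weak solution.

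Conversely, take an exact solution and color guards and wires as above. Give $o,o'$ the colors $\beta,\gamma$. Color $(g,h,z)$ by $(\beta,\gamma,\alpha)$ if $x_1$ is true, by $(\alpha,\beta,\gamma)$ if only $x_2$ is true, and by $(\alpha,\gamma,\beta)$ otherwise. Overlapping symbols now differ in color. There are no other conflicts, because symbols from incongruent layers share at most one string. By Proposition~\ref{pro:short}, a shortest monochromatic cycle would be a triangle with three different labels. Its vertices would come from layers of all three residues. This is impossible, since $L_t$ avoids color $t$.
\qed
\end{proof}

\begin{lemma}
\label{lem:24}
$\MS(2,4)$ is NP-hard.
\end{lemma}
\begin{proof}
A wire $x$ is represented by two symbols $x,x'$. The prefix of $Z_t$ is $\sigma_t\tau_t\sigma_t\sigma_{t-1}\tau_{t-1}$. For strings $S_1,\dots,S_r$ and fresh private symbols $z_1,\dots,z_r$, put
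\[
\langle S_1\mid\cdots\mid S_r\rangle=z_1\,S_1\,z_2z_1\,S_2\,z_3z_2\,S_3\cdots z_rz_{r-1}\,S_r\,z_r .
\]
The pieces are
\[
\begin{array}{ll}
\gate{pass}:\ \langle xx'y\mid Iy'\rangle, & \gate{copy}:\ \langle Iy_1\mid xx'y_1'y_2\mid Iy_2'\rangle,\\[2pt]
\gate{or}:\ \langle x_1x_1'y\mid x_2x_2'y'\rangle,\qquad & \gate{new}:\ \langle Iy_1\mid y_1'g\mid gy_2\mid Iy_2'\rangle,\\[2pt]
\gate{test}:\ \langle xx'O\rangle. &
\end{array}
\]
Each $I$ stands for $oo'o$ with its own two auxiliary symbols of $L_{t-1}$, and $O$ stands for the same string with auxiliary symbols of $L_t$. The symbol $g\in L_{t-1}$ is auxiliary. There is one exception: if the input of a \gate{pass} gate is the left output of a \gate{copy} or \gate{new} gate, we use $\langle Iy\mid xx'y'\rangle$. In every piece, $z_i$ overlaps exactly its neighbors $z_{i\pm1}$ and the symbols of $S_i$. The only other overlaps are the pairs $oo'$ and $\sigma_t\tau_t$.

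The exception ensures that no auxiliary symbol lies between the two outputs of one gate. So the insertion rule puts each auxiliary symbol between the same two wires in both strings. If an $I$ and an $O$ of one layer lie between the same wires, the $I$ comes first in both strings. Thus $(\star)$ holds.

Suppose there is a valid 4-coloring, and let $1\le t\le T-2$. Each symbol of $L_t$ follows $\sigma_{t+1}$ and $\tau_{t+1}$ in $Z_{t+1}$. It also precedes them, because $Z_t$ precedes $Z_{t+2}$. So $L_t$ avoids the two colors of these guards. Hence the layers $L_1,\dots,L_{T-2}$ alternate between two disjoint palettes of two colors. In stage $t$ we call the colors of $L_{t-1}$ input colors and those of $L_t$ output colors.

Call a wire true if its two symbols have the same color. If $S_i$ contains an $I$ or a false input, then $z_i$ has an output color. Suppose all inputs of a \gate{pass}, \gate{copy} or \gate{or} gate are false. For each output $y$ there is an $i$ such that consecutive members of $y,z_i,z_{i+1},y'$ overlap. All four have output colors, so $y$ is false. A \gate{test} gate with a false input leaves no color for $z_1$. If both outputs of a \gate{new} gate were true, then $z_1,y_1'$ would use both output colors, and so would $z_4,y_2$. The pairwise overlapping symbols $z_2,z_3,g$ would then share the two input colors, which is impossible. So we have a weak solution.

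Conversely, take an exact solution and use two disjoint palettes for the even and the odd layers. Give different colors to each pair $\sigma_t\tau_t$ and $oo'$, and any color of its palette to $g$. Color the wires according to their values, so that $y_1'$ and $y_2$ agree in each \gate{copy} piece. For a layer symbol $s$, let $\bar s$ be the other color of its palette.

In a \gate{test} piece give $z_1$ the color $\bar x$. In the other pieces, first give $z_i$ the color $\bar s$, where $s$ is an output symbol in $S_i$. Then $z_i$ and $z_{i+1}$ agree only if $S_i$ and $S_{i+1}$ contain the two symbols of a true output. In a \gate{pass}, \gate{copy} or \gate{or} piece with a true output, some $S_j$ contains a true input $x$, and we recolor one such $z_j$ with $\bar x$. In a \gate{new} piece exactly one output is true. We recolor $z_2$ with $\bar g$ if it is $y_1$, and $z_3$ otherwise. Overlapping symbols now differ in color. Layer symbols of equal color lie in layers of equal parity, so they do not conflict. The coloring is valid by Proposition~\ref{pro:short}.
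\qed
\end{proof}

With two colors, conflicts express only inequalities. The last reduction therefore carries values along cycles of length four, and uses a fifth string to form triangles.

\begin{lemma}
\label{lem:52}
$\MS(5,2)$ is NP-hard, even if no string repeats a symbol.
\end{lemma}
\begin{proof}
For each row $t$ we build strings $U_t,V_t,X_t$. The row has one symbol, called a \emph{cell}, for each wire. The output $y$ of an \gate{or} gate is flanked by two more cells, $y_1$ on its left and $y_2$ on its right. Both $U_t$ and $V_t$ start as the list of cells. If stage $t$ has an \gate{or} gate, we insert a fresh symbol $g$ directly after $y_2$ in $U_t$ and a fresh symbol $h$ directly before $y_1$ in $V_t$, and put $X_t=y_1ghy_2$. If it has a \gate{new} gate, we put $X_t=y_2y_1$. Otherwise $X_t$ is empty.

The gates of stage $t$ define \emph{links}: $(x;y)$ for \gate{pass}, $(x;y_1y_2)$ for \gate{copy}, $(x_1;y_1)$ and $(x_2;y_2)$ for \gate{or}, and $(x;\varepsilon)$ for \gate{test}. For each link $(x;Y)$ we insert fresh \emph{link symbols} $a,b$ next to $x$ and $Y$ as follows:
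\[
U_{t-1}:\ x\,a,\qquad V_t:\ a\,Y,\qquad U_t:\ Y\,b,\qquad V_{t-1}:\ b\,x .
\]
For an \gate{or} gate, $h$ counts here as part of $y_1$ and $g$ as part of $y_2$. For a \gate{test} gate we take $a=b$, and the empty $Y$ lies between the outputs of the neighboring gates. Link symbols inserted at the same place are ordered by stage and then by link. Finally we put $\sigma_{t+1}\sigma_t$ in front of both $U_t$ and $V_t$, where $\sigma_0,\dots,\sigma_{T+1}$ are fresh. The sample consists of
\[
U_0U_2\cdots,\qquad V_0V_2\cdots,\qquad U_1U_3\cdots,\qquad V_1V_3\cdots,\qquad X_1X_3\cdots .
\]

Suppose there is a valid coloring by residues modulo 2, and let $1\le t<T$. The symbol $\sigma_t$ and all link symbols of stage $t$ conflict with $\sigma_{t+1}$. Indeed, they follow it in a string of row $t$, and they occur in a string of row $t-1$, ahead of its occurrence in row $t+1$. So we may assume that they all have color $t$.

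Call a cell of row $t$ true if it has color $t$. For a link $(x;Y)$ and $y\in Y$, the cycle $x\to a\to y\to b\to x$ shows that $y$ implies $x$. For a \gate{test} gate the cycle $x\to a\to x$ shows that $x$ is true. The outputs of a \gate{new} gate conflict. At an \gate{or} gate, $g$ conflicts with $y_2$ and $h$ with $y_1$. If $y$ were true and $y_1,y_2$ false, the cycle $y\to g\to h\to y$ would be monochromatic. So we have a weak solution.

Conversely, take an exact solution. At each \gate{or} gate give $y_i$ the value of $x_i$. Color cells, link symbols and all $\sigma_t$ as above. Color $g$ differently from $y_2$, and $h$ differently from $y_1$. Let $H_t$ consist of $\sigma_t$, the link symbols of stage $t$, and those cells and symbols $g,h$ of rows $t-1$ and $t$ that have color $t$. These sets partition the alphabet, and $H_t$ occurs only in the strings of rows $t-1$ and $t$. A monochromatic cycle therefore lies in one $H_t$. It avoids $\sigma_t$, which has no incoming arc there.

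Group the other members of $H_t$ by the gates of stage $t$, counting the symbols $y_1,y_2,g,h$ of an \gate{or} gate with its output $y$. In each of the five strings the groups appear one after another in the order of the gates. (The string $y_2y_1$ of a \gate{new} gate contains only one member of $H_t$.) It remains to give a topological order of each group. In the lists below, symbols outside $H_t$ are skipped.

The symbols of a single link are ordered $a,Y,b$ if $x$ is true, since then $x\notin H_t$. They are ordered $b,x,a$ if $x$ is false, since then $Y$ misses $H_t$. The group of a \gate{test} or \gate{new} gate has one member. Two kinds of groups are left. In both we use that $H_t$ contains only one of $g,y_2$ and only one of $h,y_1$.

For an \gate{or} gate with link symbols $a_1,b_1,a_2,b_2$, the relevant subsequences of $U_t$, $V_t$ and $X_t$ are
\[
y_1\,b_1\,y\,y_2\,g\,b_2,\qquad a_1\,h\,y_1\,y\,a_2\,y_2,\qquad y_1\,g\,h\,y_2 .
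\]
We list the first link, then $\{y,g,h\}$, then the second link. The only arcs within $\{y,g,h\}$ are those of the triangle, and by exactness it does not lie in $H_t$.

For a gate $\gate{pass}(y;z)$ whose input comes from an \gate{or} gate, the five subsequences are
\[
y_1\,y\,a\,y_2\,g,\qquad h\,y_1\,b\,y\,y_2,\qquad y_1\,g\,h\,y_2,\qquad a\,z,\qquad z\,b .
\]
If $y$ is true, then $y\notin H_t$ and we use $y_1,a,g,h,z,b,y_2$. If $y$ is false, then so are $y_1,y_2,z$. Thus $g,h,z\notin H_t$ and we use $y_1,b,y,a,y_2$.
\qed
\end{proof}

\subsection{Algorithm for Two Strings and Three Factors}
Both algorithms search for a path through a graph of cuts. Dynamic programming over positions in the strings is also the approach of~\cite{grr}. The difficulty for coloring is that many symbols may cross a cut. Our first algorithm uses the familiar fact that one side of a 3-colored complete bipartite graph is monochromatic, which is also exploited in~\cite{agls}.

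\begin{lemma}
\label{lem:23}
A valid 3-coloring of two strings can be found in polynomial time if one exists.
\end{lemma}
\begin{proof}
Reject if four symbols overlap pairwise in one string. For a cut $p$, let $C_{12}$ be the set of crossing symbols that are only early in $w_1$ and only late in $w_2$. Define $C_{21}$ symmetrically. Any other crossing symbol is both early and late in one string, so there are at most six of them.

A \emph{state} is a cut $p$ with a 3-coloring of $C(p)$ in which each of $C_{12}$ and $C_{21}$ is monochromatic apart from at most one symbol. There are polynomially many states. Let $p'$ arise from $p$ by passing one occurrence of a symbol $a$. We draw an arc from a state at $p$ to a state at $p'$ if both colorings are restrictions of one valid coloring of $C(p)\cup\{a\}$. The algorithm looks for a path from the initial to the final cut.

Along such a path each symbol keeps one color from its first to its last reading. If two symbols conflict, one of them is crossing when the other is first read. So the path defines a valid coloring.

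Conversely, fix a valid coloring. Every symbol of $C_{12}$ conflicts with every symbol of $C_{21}$, so one of the two sets is monochromatic (or empty). A step in $w_1$ adds at most one symbol to $C_{12}$ and none to $C_{21}$, and symmetrically for $w_2$. Advance in $w_1$ if $C_{12}$ is monochromatic and $w_1$ is not exhausted. Otherwise $C_{21}$ is monochromatic, and $w_2$ is not exhausted unless the cut is final, so advance in $w_2$. Every cut reached in this way gives a state.
\qed
\end{proof}

\subsection{Algorithm for Four Strings and Two Factors}
Now $k=4$ and the colors are red and blue. We split the problem at cuts where a bounded amount of information suffices. Between two such cuts, blue cycles can be excluded by a 2-CNF formula. Repeating this inside each part with the colors exchanged reduces the problem to 2-SAT.

An \emph{instance} consists of four strings and prescribed colors for some symbols. A \emph{solution} is a valid 2-coloring that respects them. A \emph{subinstance} is obtained by deleting symbols and prescribing more colors. We assume that no three symbols overlap pairwise in one string, since otherwise there is no solution.

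Let $\hat w_i$ be obtained from $w_i$ by keeping only the first occurrence of each symbol, and let $\hat D$ be the digraph of these four strings. A coloring is valid exactly when overlapping symbols differ in color and $\hat D$ has no monochromatic cycle. In the rest of this section, overlaps refer to the original strings, while \emph{arcs, cycles and cuts refer to the strings $\hat w_i$}. Any two symbols with a common string are joined by an arc.

\begin{definition}
A cut $p$ is \emph{good} if, of any two crossing symbols, one reaches the other by a path inside $C(p)$. Otherwise it is \emph{bad}, and two crossing symbols violating the condition are called \emph{witnesses}.
\end{definition}

\subsubsection{Good cuts.}
A past symbol is \emph{open} if it overlaps a future symbol. If this happens in $w_i$, its interval in $w_i$ contains the first occurrence of the first late symbol of $\hat w_i$. By our assumption there is at most one such symbol per string.

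The \emph{record} of a coloring at $p$ lists the colors of the open symbols, and the following symbols for all distinct indices $i,l,j$:
\begin{enumerate}[-]
\item $m_{lj}$, the last symbol of $\hat w_l$ that is blue, past, and occurs in $\hat w_j$;
\item $m_{ilj}$, the last symbol of $\hat w_l$ before $m_{lj}$ that is blue, past, and occurs in $\hat w_i$.
\end{enumerate}
An entry is undefined if there is no such symbol. A record names a set $M$ of at most $4+12+24=40$ past symbols and determines their colors. Having a given record amounts to prescribing colors of past symbols: each entry is blue, the later candidates for it are red (all candidates, if it is undefined), and the open symbols have the listed colors.

\begin{lemma}
\label{lem:glue}
Let $p$ be good, and consider a coloring in which $C(p)$ is blue. Let $M$ be the set named by its record. If the coloring is valid on $P(p)\cup C(p)$ and on $M\cup C(p)\cup F(p)$, then it is valid.
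\end{lemma}
\begin{proof}
Every overlapping pair lies in one of the two sets. Suppose there is a monochromatic cycle, and take a shortest one. It contains a past and a future symbol, hence also a crossing symbol, so it is blue. By Proposition~\ref{pro:short} it has length three or four and distinct labels.

Assume first that it has an arc $u\to_j z$ with $u$ past and $z$ future. The successor of $z$ is not past. So all past vertices of the cycle lie on a segment
\[
x\to_i u\to_j z\qquad\text{or}\qquad x\to_i u'\to_l u\to_j z,
\]
where $x$ is not past and $u'$ is past. The first segment can be replaced by $x\to_i m_{ij}\to_j z$. In the second, $u'$ precedes $m_{lj}$ in $\hat w_l$, so $m_{ilj}$ equals $u'$ or follows it in $\hat w_l$. The same holds in $\hat w_i$, because blue past symbols do not conflict. The segment can thus be replaced by $x\to_i m_{ilj}\to_l m_{lj}\to_j z$. In both cases we get a blue cycle in $M\cup C(p)\cup F(p)$, a contradiction.

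Otherwise the cycle is $u\to e\to z\to f\to u$, with $u$ past, $z$ future and $e,f$ crossing. A path from $e$ to $f$ inside $C(p)$ gives a blue cycle in $P(p)\cup C(p)$. A path from $f$ to $e$ gives one in $C(p)\cup F(p)$. As $p$ is good, one of them exists, again a contradiction.
\qed
\end{proof}

\subsubsection{Bad cuts.}
Two witnesses have no common string. So each occurs in exactly two strings, early in one and late in the other. Let $A$ be the set of the two indices where a witness is early, and let $B$ be its complement. We then call the cut \emph{$A$-bad}.

Fix a valid coloring and a topological order of the red symbols. A \emph{sweep} is a sequence of cuts from the initial to the final one. Each step passes either one occurrence of a blue symbol, or all occurrences of the next red symbol and nothing else. A sweep exists, since only blue occurrences separate the current cut from the next red symbol. At each of its cuts all crossing symbols are blue. A red step leaves $C(p)$ unchanged, so it joins two good cuts or two bad cuts.

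\begin{lemma}
\label{lem:same}
If consecutive cuts $p,p'$ of a sweep are $A$-bad and $A'$-bad, then $A=A'$.
\end{lemma}
\begin{proof}
Let $e,f$ and $e',f'$ be the witnesses. Each string contains exactly one symbol of each pair. Suppose $i\in A\setminus A'$ and $j\in A'\setminus A$. In $\hat w_i$, the witness of $p$ strictly precedes that of $p'$. In $\hat w_j$, the witness of $p'$ precedes or equals that of $p$, since a step passes at most one position of each string.

Suppose both pairs split the four strings in the same way, say with $e,e'$ in the same two strings and $f,f'$ in the other two. Then we can take $i,j$ to be the two strings of one witness. This gives a blue cycle of length two, which is impossible.

Otherwise each of $e,f$ shares exactly one string with each of $e',f'$. The four arcs orient the quadrilateral $e,e',f,f'$. The arc in $\hat w_i$ leaves $\{e,f\}$ and the arc in $\hat w_j$ enters it, so some vertex is neither a source nor a sink. There are equally many sources and sinks, so there are at least two such vertices. Each of them lies on a path of length two between the witnesses of the other cut, and hence does not cross that cut. But $C(p)$ and $C(p')$ differ in at most one symbol.
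\qed
\end{proof}

\begin{lemma}
\label{lem:nopath}
At an $A$-bad cut of a sweep, no blue path, even of length zero, leads from a symbol that is late in a string of $A$ to a symbol that is early in a string of $B$.
\end{lemma}
\begin{proof}
Suppose such a path leads from $s$ to $s'$. Name the strings and witnesses so that $s$ is late in string 1, $e$ is early in 1 and late in 3, and $f$ is early in 2 and late in 4. Then $e\to s$. If $s'$ were early in 3, the arc $s'\to e$ would close a blue cycle. So $s'$ is early in 4, and $s'\to f$.

Let $h$ be the first vertex of the path that occurs in string 2 or 4. It also occurs in 1 or 3, since it equals $s$ or shares a string with its predecessor. As there is no blue cycle, $e\to h\to f$. For the same reason, $h$ does not precede $s$ in string 1 or $e$ in string 3, so it has a late occurrence. Likewise it does not follow $f$ in string 2 or $s'$ in string 4, so it has an early occurrence. Thus $h$ is crossing, and $e,f$ are not witnesses.
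\qed
\end{proof}

\begin{lemma}
\label{lem:pairs}
Given $V\subseteq\Sigma$ and a pair $A$ of indices, we can compute in polynomial time a family $\mathcal H(V,A)$ of subsets of $V$, each of size at most two, with the following properties.
\begin{enumerate}[(a)]
\item Every cycle within $V$ contains a member of $\mathcal H(V,A)$.
\item Take a valid coloring and a sweep. Suppose that, for each red $r\in V$, the cut just before $r$ is $A$-bad and its crossing symbols lie in $V$. Then every member of $\mathcal H(V,A)$ contains a red symbol.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the cycles within $V$ together with a choice of distinct labels for their arcs. The \emph{core} of such a cycle is its vertex set without the vertices that are entered by a label in $B$ and left by a label in $A$. A cycle of length at least three uses both kinds of labels. So every core has at most two elements, unless the cycle has the form
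\begin{equation}
\label{eq:aabb}
y\to_1 u\to_2 x\to_3 z\to_4 y,\qquad A=\{1,2\},
\end{equation}
up to renaming the strings. In that case the core is $\{u,x,z\}$.

Let $\mathcal H(V,A)$ contain all cores of size at most two. For each cycle~\eqref{eq:aabb} whose core contains none of these, add $\{u,z\}$. Since the strings $\hat w_i$ repeat no symbol, cycles of length two have distinct labels. So (a) follows from Proposition~\ref{pro:short}.

For (b), we first show that every core contains a red symbol. If not, each red vertex of the cycle is entered by a label in $B$ and left by one in $A$. In particular no two red vertices are consecutive. The cycle has a red vertex; let $r$ be the one that the sweep passes last. Let $r'$ be the next red vertex along the cycle, possibly $r$ itself. At the cut just before $r$, the successor of $r$ is late in a string of $A$, and the predecessor of $r'$ is early in a string of $B$. The blue path between them contradicts Lemma~\ref{lem:nopath}.

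Now suppose that an added pair $\{u,z\}$ is blue. Then $x$ is red. At the cut just before $x$, the symbol $x$ is the first late symbol of strings 2 and 3. Let $e,f\in V$ be witnesses at this cut, with $e$ early in 2 and $f$ early in 1. If $e$ were late in 3, the cycle $e\to_2x\to_3e$ would have core $\{x\}$. So $e$ is late in 4 and $f$ is late in 3. Comparing the strings in which they occur gives $f\ne u$ and $e\ne z$.

If $f\to_1u$, the cycle $f\to_1u\to_2x\to_3f$ has core $\{u,x\}$. If $z\to_4e$, the cycle $e\to_2x\to_3z\to_4e$ has core $\{x,z\}$. Both were excluded when $\{u,z\}$ was added. Therefore
\[
y\to_1u\to_1f\qquad\text{and}\qquad e\to_4z\to_4y .
\]
So $y$ is early in 1 and late in 4, and $e\to y\to f$ is a path of crossing symbols. This contradicts the choice of $e,f$.
\qed
\end{proof}

\subsubsection{Combining the parts.}
We regard the color of each symbol as a Boolean variable.

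\begin{lemma}
\label{lem:dag}
From an instance $I$ we can compute in polynomial time an acyclic multigraph $G_{\rm blue}(I)$ with a start node and a set of end nodes. Each arc carries a subinstance $J$ of $I$ and a 2-CNF formula $\Phi$ on the symbols of $J$. Calling a path from the start to an end node \emph{complete}, we have:
\begin{enumerate}[(i)]
\item A coloring that satisfies $\Phi$ has no blue cycle among the symbols of $J$.
\item Solutions of the subinstances along a complete path can be combined in polynomial time into a solution of $I$.
\item For every solution $\chi$ of $I$ there is a complete path along which $\chi$ solves each $J$ and satisfies each $\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
A node is a triple $(p,M,\mu)$, where $p$ is a good cut, $M\subseteq P(p)$ has at most 40 elements, and $\mu$ colors $M$. The start node has the initial cut and the end nodes have the final cut. The \emph{remaining set} of a node is $R=M\cup C(p)\cup F(p)$.

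Take a good cut $p'\ne p$ with $p'\ge p$ in every coordinate. Deleting the symbols outside $R$ changes neither $C(p')$ nor $F(p')$, so $p'$ stays good. Take any possible record at $p'$ for the strings restricted to $R$, and let it name the set $M'$ with colors $\mu'$. Let $J$ be the subinstance on $V=R\setminus F(p')$ in which we also prescribe $\mu$, this record, and blue on $C(p)\cup C(p')$. If the prescriptions are consistent, we draw the following arcs from $(p,M,\mu)$ to $(p',M',\mu')$, all carrying $J$.
\begin{enumerate}[-]
\item One arc for each pair $A$. Let $V^\circ$ be $V$ without the red symbols of $M$. The formula says that $\mu$ is respected and that each member of $\mathcal H(V^\circ,A)$ contains a red symbol.
\item One arc for each coloring of $V$ that extends $\mu$, has at most one red symbol outside $M$, and has no blue cycle. The formula fixes this coloring.
\end{enumerate}
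There are polynomially many nodes and arcs, and (i) follows from Lemma~\ref{lem:pairs}(a).

For (ii), consider an arc of the path, and let $R,R'$ be the remaining sets of its tail and head. Then $R=V\cup R'$ and $V\cap R'=M'\cup C(p')$. This intersection lies in the subinstance of the next arc, if there is one, and has the same prescribed colors there. Working backwards along the path, we can therefore combine the solutions into a coloring of $R$. For the last arc $R=V$, so this coloring is valid. For each earlier arc it is valid by Lemma~\ref{lem:glue}, applied at $p'$ to the strings restricted to $R$. At the start node $R=\Sigma$.

For (iii), take a sweep for $\chi$. Visit its good cuts in order, and choose the record of $\chi$ each time. Then $\chi$ solves each $J$. Let $p,p'$ be successive good cuts. If they are one step apart, $V\setminus M$ has at most one red symbol, and we use an arc of the second kind. Otherwise, by Lemma~\ref{lem:same}, all cuts strictly between them are $A$-bad for one pair $A$. Their crossing symbols lie outside $P(p)\cup F(p')$, hence in $V^\circ$. Every red symbol of $V^\circ$ is passed between $p$ and $p'$. The step that passes it starts at a bad cut, because a red step never joins a good cut to a bad one. By Lemma~\ref{lem:pairs}(b), $\chi$ satisfies the formula for $A$.
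\qed
\end{proof}

Exchanging the colors in Lemma~\ref{lem:dag} gives a graph $G_{\rm red}(I)$ whose formulas exclude red cycles. Algorithm~\ref{alg:two} uses one construction inside the other.

\begin{algorithm}[ht]
\caption{{\it twoFactors}($I$)}
\label{alg:two}
\begin{algorithmic}[1]
\Require An instance $I$ with four strings
\Ensure A solution of $I$, or ``none''
\For{each arc of $G_{\rm blue}(I)$, carrying $(J,\Phi)$}
  \For{each arc of $G_{\rm red}(J)$, carrying $(J',\Phi')$}
    \State $\Psi:=$ ``the prescriptions of $J'$ hold and its overlapping symbols differ''
    \If{$\Phi\wedge\Phi'\wedge\Psi$ is satisfiable}
      \State mark the inner arc with a satisfying coloring, restricted to $J'$
    \EndIf
  \EndFor
  \If{$G_{\rm red}(J)$ has a complete path of marked arcs}
    \State mark the outer arc with the combined coloring of $J$
  \EndIf
\EndFor
\If{$G_{\rm blue}(I)$ has a complete path of marked arcs}
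  \State\Return the combined coloring
\EndIf
\State\Return ``none''
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:42}
Algorithm~\ref{alg:two} runs in polynomial time and finds a valid 2-coloring of four strings if one exists.
\end{lemma}
\begin{proof}
All graphs have polynomial size. The formula $\Phi\wedge\Phi'\wedge\Psi$ is in 2-CNF, so it can be solved in linear time~\cite{apt}. A satisfying coloring solves $J'$, since $\Phi$ excludes blue cycles, $\Phi'$ excludes red cycles, and $\Psi$ gives the other conditions. By Lemma~\ref{lem:dag}(ii), each mark on an outer arc solves its subinstance $J$, and a returned coloring solves $I$.

Conversely, let $\chi$ solve $I$. By Lemma~\ref{lem:dag}(iii) there is a complete outer path along which $\chi$ solves each $J$ and satisfies each $\Phi$. For each of its arcs, the same statement with the colors exchanged gives a complete inner path along which $\chi$ solves each $J'$ and satisfies each $\Phi'$. Then $\chi$ satisfies all formulas tested on the inner path. So the inner paths are marked, and hence so is the outer path.
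\qed
\end{proof}

\section{Conclusion}
\label{sec:con}
We have classified the search for a SIRE with few factors for every fixed number of examples and factors. The smallest hard cases are two strings with four factors, three strings with three factors, and five strings with two factors.

Two questions remain. First, the polynomial bounding Algorithm~\ref{alg:two} has a very large degree, and a practical algorithm would need much smaller records. Second, the best approximation ratio for $k$ strings is unknown. It is at most $2^k-1$: among symbols that occur in exactly the same strings, the acyclic sets are the chains of a partial order, and a minimum chain partition can be computed by bipartite matching. For $k\ge5$ our lower bound is only $3/2$.

\end{document}
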